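# Log(λ) Speed-up for Quasi-Convex Functions of Finite VC-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ideal evolutionary algorithm would draw its λ offspring uniformly among the points better than its parent. It would then divide the volume of that set by about λ at each generation. We show that a rank-based algorithm reaches asymptotically half of this rate. Consider a known class of quasi-convex functions without plateaus in dimension N, whose sublevel sets have VC-dimension V. Our algorithm divides the volume by λ/(CN⁸V log λ) every two generations, with no smoothness or conditioning assumption. Its convergence ratio is thus Ω(log(λ)/N) as soon as λ exceeds a fixed polynomial in N and V. On the worst such classes, no algorithm is faster by more than a factor that tends to 2 as λ → ∞, even with function values and gradients. Given gradients, we obtain a similar rate for classes of finite VC-dimension in which an angle condition replaces convexity. We count generations and evaluations, not internal computation.

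## 1 Introduction

What can λ processors do for a black-box optimizer? Teytaud and Teytaud [1] showed that a comparison-based algorithm can be accelerated by evaluating all its possible futures at once. If one generation has K possible outcomes, the speed-up is about log λ / log K. They also proposed, on experimental grounds, to divide the step-size by (ζλ)^{1/N} at each generation, for a constant ζ. This amounts to dividing the explored volume by a multiple of λ.

In high dimension, the theorem and the proposal are far apart. Known methods for general convex functions learn a whole direction, hence at least order N bits, before they remove a constant fraction of the volume. Speculating over several such steps takes exponentially many processors. Shrinking the search distribution by decree costs nothing, but it may lose the optimum.

We prove that the proposed rate is achievable, up to a constant factor in the exponent, with polynomially many processors. The result covers every class of quasi-convex functions without plateaus whose sublevel sets have VC-dimension polynomial in N.

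Section 2 gives the framework and the earlier bounds. Section 3 presents the algorithm and the geometric lemma that rules out premature convergence. Section 4 shows that the rate is asymptotically optimal within a factor 2. Section 5 removes convexity when gradients are available. Section 6 concludes.

## 2 Complexity bounds for parallel optimization

Let N ≥ 2 and λ ≥ 3. The domain S ⊂ ℝ^N is a convex body, that is, a compact convex set with non-empty interior. Logarithms are natural, and C, C₀ denote absolute constants.

A function f : S → ℝ is *quasi-convex* if its sublevel sets {f ≤ c} are convex. It has *no plateau* if every set {f = c} has volume zero. A convex function with a unique minimizer has both properties. As in [2], a class F has *VC-dimension at most V*, where V ≥ 1, if the family of all sublevel sets of its members does.

An algorithm knows S and F, and evaluates at most λ points per generation. It is *rank-based* if it learns only, for each pair x, y of points of one generation, whether f(x) ≤ f(y). Its memory and internal computation are unrestricted.

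We measure the quality of a point by

$$q_f(x)=\operatorname{vol}\{f\le f(x)\}/\operatorname{vol}S,$$

which is invariant under increasing transformations of f. Let n_ε be the number of generations needed, in the worst case over F, to output with probability at least 1/2 a point with q_f(x) ≤ ε^N. The *convergence ratio* is

$$CR=\liminf_{\varepsilon\to0}\frac{\log(1/\varepsilon)}{n_\varepsilon}.$$

This criterion controls the usual ones.

- Suppose that {f ≤ f(x)} always contains a ball of radius ‖x − x*‖/κ, where x* is the optimum. Then q_f(x) ≤ ε^N gives ‖x − x*‖ ≤ κε diam S. A lower bound on CR is therefore also one for the distance-based ratio of [1, 2], whatever κ is.
- Suppose that f is convex and bounded. Then q_f(x) ≤ ε^N gives f(x) − inf f ≤ ε(sup f − inf f). Indeed, a copy of S shrunk by a ratio ε′ > ε towards a near-minimizer must contain a point worse than x.

Table 1 compares the bounds.

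| Setting | Information | Convergence ratio |
|---|---|---|
| VC-dimension V [2] | set of selected points | O(V log(λ)/N) |
| Speculation [1] on a method using T comparisons per halving of ε | ranks | Ω(log(λ)/T) |
| Center of gravity, convex functions [3] | one subgradient | Ω(1/N) |
| Theorem 1: quasi-convex, no plateau, VC-dimension V | ranks | ≥ (log λ − log(CN⁸V log λ))/(2N) |
| Proposition 1: convex, sublevel sets are boxes | any local information | ≤ (log λ + log log λ + 10)/N |

*Table 1. Bounds on the convergence ratio. The last two rows are proved below.*

For general convex functions, the classical sequential derivative-free method uses N² evaluations per halving, up to logarithmic factors [4]. With T of this order, the second row is a factor N short of the fourth. In the third row the answer is a real vector, so speculation does not apply.

The ideal algorithm of the abstract is a batched form of pure adaptive search [5], which assumes that sublevel sets can be sampled. Learning these sets with a classifier was studied by Yu, Qian and Hu [6] and by Hashimoto, Yadlowsky and Duchi [7]. The latter work is the closest to ours. It proves linear convergence for VC classes, with a batch size that depends on a disagreement coefficient. Such coefficients can be exponential in N even for simple convex sets (Section 3.1). Our bound does not involve one.

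The literature on parallel Lipschitz convex minimization [8, 9] measures accuracy by function values, and the parallel algorithms of [9] have depth polynomial in 1/ε. Recent work on comparison oracles [10, 11] bounds the total number of comparisons under regularity assumptions.

We use the following standard facts. All classes are assumed to have a Borel parametrization, as is usual for the first fact.

- **Nets** [12]. Consider a probability measure and a family of sets of VC-dimension d. Some set of O((d/δ) log(2/δ)) points, called a *δ-net*, meets every member of measure greater than δ. A fixed Boolean combination of a bounded number of such families has VC-dimension O(d).
- **John's theorem** [13]. After an affine change of coordinates, a convex body contains the unit ball 𝔹 and lies in N𝔹.
- **Brunn–Minkowski inequality** [13]. The function vol^{1/N} is concave under Minkowski combinations of convex bodies.
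- **Minkowski's first inequality** [13]. Let A and W be convex bodies and let n be the outer unit normal of A. Then ∫_{∂A} max_{x∈W}⟨n, x⟩ dS ≥ N (vol A)^{1−1/N}(vol W)^{1/N}. Since ∫_{∂A}⟨n(y), y⟩ dS = N vol A and N(s^{1/N} − 1) ≥ log s, this gives

$$\int_{\partial A}\max_{x\in W}\langle n(y),x-y\rangle\,dS(y)\ \ge\ \operatorname{vol}A\cdot\log\frac{\operatorname{vol}W}{\operatorname{vol}A}.\tag{1}$$

- **Prékopa's theorem** [14]. A convolution of integrable log-concave functions is log-concave.

## 3 Logarithmic speed-up from ranks alone

**Theorem 1. (Log(λ) speed-up with polynomially many processors.)** *Let F be a class of quasi-convex functions on S, without plateaus, of VC-dimension at most V. Put*

$$r=\frac{C\,N^8\,V\log\lambda}{\lambda},$$

*and assume r < 1. There is a deterministic rank-based algorithm with the following property. For every f ∈ F and every n ≥ 1, after 2n generations it holds a point z with q_f(z) ≤ rⁿ. In particular, CR ≥ log(1/r)/(2N).*

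**Remark.** If λ ≥ (CN⁸V)², then CR ≥ log(λ)/(8N). If log λ / log(NV) → ∞, then CR ≥ (1/2 − o(1)) log(λ)/N.

**Remark.** The class need not be a narrow model. Consider the functions computed by circuits with at most t ≥ N gates, using real constants, the four arithmetic operations, comparisons and selections. For one circuit layout, the sublevel sets have VC-dimension O(t²) [15]. There are t^{O(t)} layouts, so the same bound holds for their union. Hence one algorithm, with λ polynomial in t, has CR = Ω(log(λ)/N) on all such functions that are quasi-convex without plateaus, and on all their increasing transformations.

### 3.1 Local agreement gives a global cover

The natural algorithm learns the current sublevel set, samples in the learned set, selects a much better point, and repeats. Its weakness is that a missed part of the sublevel set is never sampled. Each selection may multiply the relative volume of that part, until the part contains all the better points.

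One could sample every point that some consistent hypothesis allows, but this region can be far too large. Let A_x = conv(𝔹 ∪ {x}) with ‖x‖ = 2. The set A_x \ 𝔹 lies in a cone of height 3/2 over a disc of radius √3/2. Its volume is therefore at most (√3/2)^{N−1} vol 𝔹. Yet the union of the sets A_x has volume 2^N vol 𝔹.

We therefore ask for less: a small set that contains *almost all of each* consistent hypothesis. The next lemma provides it. Hypothesis (b) concerns only a thin neighborhood D of the current model, whereas the conclusion concerns the whole of each set.

Throughout Section 3, let η = 1/(5N⁴), so that η ≤ 1/80.

**Lemma 1. (Covering lemma.)** *Every convex body B lies in a convex body D, with vol D ≤ e² vol B, that has the following property. Let 0 < γ ≤ η, and let 𝒜 be a non-empty family of convex sets such that, for all A, A′ ∈ 𝒜,*

*(a) vol(A △ B) ≤ η vol B;*

*(b) vol((A △ A′) ∩ D) ≤ γ vol B.*

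*Then there is a set U, the convex hull of finitely many members of 𝒜, such that*

$$(1-\eta)\operatorname{vol}B\le\operatorname{vol}U\le e^4\operatorname{vol}B,$$

$$\operatorname{vol}(A\setminus U)\le 111\,\frac{\gamma}{\eta}\,\operatorname{vol}U\quad\text{for all }A\in\mathcal A.$$

**Proof.** The statement is affine invariant, so assume 𝔹 ⊂ B ⊂ N𝔹. Put

$$\rho=1/N,\qquad Y=B+\rho\mathbb B,\qquad D=B+2\rho\mathbb B.$$

Then vol Y ≤ (1 + ρ)^N vol B ≤ e vol B, and likewise vol D ≤ e² vol B.

*Step 1: the sets are bounded.* Let x ∈ A ∈ 𝒜. The set (1 − 1/N)(A ∩ B) + x/N lies in A. Its volume is at least (1 − η) vol(B)/4, which exceeds vol(A \ B), so it meets B. Hence x = Nb − (N − 1)b′ for some b, b′ ∈ B, and ‖x‖ ≤ (2N − 1)N. It follows that

$$\|x-w\|\le3N^2\quad\text{for all }w\in D\text{ and all }x\text{ in the closed convex hull of }\textstyle\bigcup\mathcal A.\tag{2}$$

*Step 2: averaged supporting inequalities.* Let k be the probability density proportional to (1 − ‖w‖/ρ)₊. It is Lipschitz and log-concave, and

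$$\int\|\nabla k\|=(N+1)/\rho=N(N+1).$$

For a bounded convex set A with interior and for y ∈ Y, define the affine function

$$\ell^A_y(x)=\int_{\partial A}k(w-y)\,\langle n(w),x-w\rangle\,dS(w).$$

By convexity,

$$\ell^A_y\le0\quad\text{on }A.\tag{3}$$

By the divergence theorem,

$$\ell^A_y(x)=\int_A\big(\langle\nabla k(w-y),x-w\rangle-Nk(w-y)\big)\,dw,$$

and the integrand vanishes outside D. So for x as in (2) we have |ℓ_y^A(x) − ℓ_y^{A′}(x)| ≤ e_y(A, A′), where

$$e_y(A,A')=\int_{(A\triangle A')\cap D}\big(3N^2\|\nabla k(w-y)\|+Nk(w-y)\big)\,dw.$$

Since 3N³(N + 1) + N ≤ 5N⁴, Fubini's theorem gives

$$\int_Ye_y(A,A')\,dy\le\eta^{-1}\operatorname{vol}\big((A\triangle A')\cap D\big).\tag{4}$$

*Step 3: a convex hull nearly satisfies the inequalities of B.* Let m = ⌊η/γ⌋. Take A₀, …, A_m ∈ 𝒜, not necessarily distinct, and let W be their closed convex hull.

An affine function has the same supremum on W as on the union of the A_i. For x ∈ A_i, (3) gives ℓ_y^B(x) ≤ e_y(B, A₀) + e_y(A₀, A_i). Hence

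$$\max_W\ell^B_y\le e_y(B,A_0)+\sum_{i=1}^me_y(A_0,A_i).$$

By (4), (a) and (b),

$$\int_Y\max_W\ell^B_y\,dy\le\eta^{-1}(\eta+m\gamma)\operatorname{vol}B\le2\operatorname{vol}B.\tag{5}$$

*Step 4: this bounds the volume of W.* Let u(y) = ∫_B k(w − y) dw. This function is C¹ and log-concave. It vanishes outside Y, attains its maximum 1 near the origin, and has integral vol B.

For 0 < t < 1, the set B_t = {u ≥ t} is thus a convex body in Y. Its boundary is {u = t}, and its outer normal is −∇u/‖∇u‖.

We have −∇u(y) = ∫_{∂B} k(w − y) n(w) dS(w). Writing x − w = (x − y) + (y − w), we get

$$\ell^B_y(x)\ge\langle-\nabla u(y),x-y\rangle-\rho\int_{\partial B}k(w-y)\,dS(w).$$

The integral over y of the subtracted term is ρ times the surface area of B. This is at most vol B, because 𝔹 ⊂ B implies that the surface area is at most N vol B.

For the first term, the coarea formula and (1) give

$$
\begin{aligned}
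\int_Y\max_{x\in W}\langle-\nabla u(y),x-y\rangle\,dy
&=\int_0^1\!\!\int_{\partial B_t}\max_{x\in W}\langle n(y),x-y\rangle\,dS(y)\,dt\\
&\ge\int_0^1\operatorname{vol}B_t\,\log\frac{\operatorname{vol}W}{e\operatorname{vol}B}\,dt\\
&=\operatorname{vol}B\,\Big(\log\frac{\operatorname{vol}W}{\operatorname{vol}B}-1\Big).
\end{aligned}
$$

Comparing with (5), we obtain vol W ≤ e⁴ vol B.

*Step 5: greedy construction.* Start with U = A₀, any member of 𝒜. As long as some A ∈ 𝒜 has vol(A \ U) > e⁴ vol(B)/m, replace U by conv(U ∪ A).

After m replacements the volume would exceed e⁴ vol B, contrary to Step 4. So the process stops earlier, with (1 − η) vol B ≤ vol U ≤ e⁴ vol B. Since m ≥ η/(2γ), every A ∈ 𝒜 then satisfies

$$\operatorname{vol}(A\setminus U)\le\frac{2e^4}{1-\eta}\,\frac\gamma\eta\operatorname{vol}U\le111\,\frac\gamma\eta\operatorname{vol}U.\qquad\blacksquare$$

### 3.2 The algorithm

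Let 𝒦 consist of ∅, S and all sublevel sets of members of F. The differences A \ A′ of members of 𝒦 have VC-dimension O(V). For every probability measure, they therefore admit a δ-net of at most λ − 1 points, where

$$\delta=C_0V\log(\lambda)/\lambda.$$

Put a = 2000δ/η², and choose the constant C of Theorem 1 so that r = 240a. The assumption r < 1 means a < 1/240.

The state consists of a parent z and a convex body B ⊂ S. The body B is a model of the unknown set K = {f ≤ f(z)}. One stage takes two generations.

1. **Covering generation.**
   - Take the body D that Lemma 1 associates with B.
   - Evaluate z together with a δ-net for the uniform measure on D ∩ S. The ranks tell which points of the net lie in K.
   - Let 𝒜 be the family of all A ∈ 𝒦 that agree with K on the net and satisfy vol(A △ B) ≤ η vol B.
   - Let U be the set given by Lemma 1 with γ = 15δ.
2. **Selection generation.**
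   - Let ν be the uniform probability measure on U. Evaluate a δ-net for ν, and sort it so that f(z₁) ≤ … ≤ f(z_s).
   - The ranks tell which points of the net lie in K_i = {f ≤ f(z_i)}. For each i, choose Â_i ∈ 𝒦 that agrees with K_i on the net.
   - Take the first i with ν(Â_i) ≥ a. The new parent is z_i, and the new model B′ is the closure of Â_i ∩ U.

The first stage has no parent and no covering generation. It uses K = B = U = S.

### 3.3 Proof of Theorem 1

We show by induction that

$$\operatorname{vol}(K\triangle B)\le\eta\operatorname{vol}B\tag{6}$$

at the start of each stage, and that vol B′ ≤ 55a vol B. Inequality (6) holds initially.

*The covering generation.* By (6), K belongs to 𝒜. Two members of 𝒜 agree on the net, so each of their two differences has relative volume at most δ in D ∩ S. Since 2e² < 15, hypothesis (b) holds with γ = 15δ, and γ ≤ η. Lemma 1 gives U ⊂ S with

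$$\operatorname{vol}U\le e^4\operatorname{vol}B,\qquad\operatorname{vol}(K\setminus U)\le1665\,\frac\delta\eta\operatorname{vol}U.\tag{7}$$

These bounds also hold in the first stage.

*The selected index.* Put K₀ = ∅. For c < f(z_i), the set {f ≤ c} \ K_{i−1} contains no point of the net, so its ν-measure is at most δ. Let c increase to f(z_i). As f has no plateau, we obtain

$$\nu(K_i)\le\nu(K_{i-1})+\delta.$$

The net property also gives

$$\nu(K_s)\ge1-\delta,\qquad\nu(\hat A_i\setminus K_i)\le\delta,\qquad\nu(K_i\setminus\hat A_i)\le\delta.$$

In particular ν(Â_s) ≥ 1 − 2δ ≥ a, so the selected index i exists. By its minimality, ν(K_{i−1}) ≤ a + δ. Hence

$$\nu(K_i)\le a+2\delta,\qquad a\le\nu(\hat A_i)\le a+3\delta.$$

It follows that a vol U ≤ vol B′ ≤ (a + 3δ)e⁴ vol B ≤ 55a vol B.

*The invariant.* By (6) and (7),

$$\nu(K)\ge(1-\eta)e^{-4}-1665\,\delta/\eta>1/60>\nu(K_i).$$

Sublevel sets of f are nested, so K_i ⊂ K. Therefore

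$$
\begin{aligned}
\operatorname{vol}(K_i\triangle B')&\le2\delta\operatorname{vol}U+\operatorname{vol}(K\setminus U)\\
&\le2000\,\frac\delta\eta\operatorname{vol}U=\eta a\operatorname{vol}U\le\eta\operatorname{vol}B'.
\end{aligned}
$$

This is (6) for the next stage.

After n stages, q_f(z) ≤ (1 + η)(55a)ⁿ ≤ rⁿ. ∎

**Remark.** Each stage divides (vol B)^{1/N} by at least (ζλ)^{1/N}, with ζ = 1/(CN⁸V log λ). This is the form of the correction proposed in [1]. The covering generation makes it safe: it reduces the missed fraction of K from η to O(δ/η), just before selection amplifies that fraction by at most 1/a.

## 4 No algorithm is asymptotically more than twice as fast

Particular classes may allow faster rates. The next proposition shows that Theorem 1 cannot be much improved in general. The proof adapts the classical nested-box construction [16] and the argument used for parallel search on LeadingOnes [17].

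**Proposition 1.** *Let S = [0,1]^N. Let F be the class of convex functions with a unique minimizer whose sublevel sets are axis-parallel boxes, so that V ≤ 2N. Consider a randomized algorithm that receives, for each evaluated point x, any information determined by f in arbitrarily small neighborhoods of x. On F, it satisfies*

$$CR\le\frac{\log\lambda+\log\log\lambda+10}{N}.$$

**Proof.** Let b = ⌈λ log λ⌉ + 1. We build f in levels j = 1, 2, …, where level j acts on the coordinate i(j) ≡ j mod N.

Split the current interval of that coordinate, initially [0,1], into b equal cells. Choose one cell uniformly at random. Its closed middle half I_j becomes the current interval. Put w₁ = 1 and w_{j+1} = w_j|I_j|/4, and let

$$f(x)=\max_j\ w_j\operatorname{dist}(x_{i(j)},I_j).$$

Then f ∈ F.

The *depth* of x is the first j for which x_{i(j)} is not in the interior of the chosen cell. If x has depth j, the j-th term at x is at least 2w_{j+1}. All later terms are at most w_{j+1} on S. So f near x depends only on the first j choices.

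Let T_n be the largest depth among the points of the first n generations, with T₀ = 0. Given the algorithm's seed, T_n is a stopping time for the sequence of choices. The first T_n choices determine generation n + 1.

A point of that generation has depth greater than T_n + j with conditional probability at most b^{−j}. Hence

$$\mathbb E\,(T_{n+1}-T_n-1)_+\le\sum_{j\ge1}\lambda b^{-j}\le1/\log\lambda.$$

Regard the output z after n generations as generation n + 1. By Markov's inequality, with probability at least 2/3 its depth j is at most (n + 1)(1 + 3/log λ). By averaging, the same holds for some fixed f.

The box of current intervals after level j has volume (2b)^{−j}, and f ≤ w_{j+1} < f(z) on it. Thus

$$\log\frac1{q_f(z)}\le(n+1)\Big(1+\frac3{\log\lambda}\Big)\log(2b)\le(n+1)(\log\lambda+\log\log\lambda+10).\qquad\blacksquare$$

**Remark.** A point of depth j is at distance at least |I_j|/2 ≥ (2b)^{−j/N−1}/2 from the optimum. So the bound also holds for the distance-based convergence ratio. It is not a bound for accuracy measured by function values.

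## 5 Logarithmic speed-up without convexity

Finite VC-dimension alone is not enough, since a function may hide its optimum in a tiny second basin. When gradients are available, however, it suffices that they point away from the optimum. Sublevel sets then play no role.

A *cut field* is a Borel map g : S → ℝ^N together with an unknown convex body G_g ⊂ S, its *target*, such that

$$\langle g(p),x-p\rangle\le0\qquad\text{for all }p\in S,\ x\in G_g.$$

A query at p returns g(p), and the goal is to query a zero of g. A separation oracle for a convex body is an example, with g = 0 on the body. A class of cut fields has *VC-dimension at most V* if the family formed by all sets {g ≠ g′} and {g = 0} does.

**Theorem 2. (Log(λ) speed-up for cutting-plane search.)** *Consider a class of cut fields of VC-dimension at most V, whose targets have volume at least ε^N vol S. Put r = CN⁶V log(λ)/λ, and assume r < 1. Some deterministic algorithm queries a zero within*

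$$2+\frac{2N\log(1/\varepsilon)}{\log(1/r)}$$

*generations.*

**Proof.** The algorithm maintains a distribution of query points whose cuts, on average, exclude every large convex set. Put

$$\delta=\frac{C_0V\log\lambda}{\lambda},\quad\theta=\frac1{2N},\quad\tau=\frac{\theta}{4(N+1)},\quad\beta=\frac{10\,\delta}{\theta\tau},\quad m=\Big\lfloor\frac{\theta\tau}{4\beta}\Big\rfloor,$$

where C₀ is such that δ-nets of λ points exist. Then β ≥ (N + 2)δ. For C large enough, r < 1 implies m ≥ 1 and 2(1/m + 2β) ≤ r.

*The invariant.* Suppose that no zero has been found. Let 𝒱 be the set of fields consistent with the answers so far, and let P be the closed convex hull of their targets. Both decrease with time.

A *probe* is a pair ω = (p, Q), where p ∈ S and Q is the present value or an earlier value of P. Define

$$\ell^g_\omega(x)=\frac{\langle g(p),x-p\rangle}{\max_{x'\in Q}|\langle g(p),x'-p\rangle|},$$

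with ℓ_ω^g = 0 if g(p) = 0. Then |ℓ_ω^g| ≤ 1 on P. For a probability measure π on probes and a convex body K ⊂ P, put

$$c_g(\pi,K)=\int\max_K\ell^g_\omega\,d\pi(\omega).$$

The algorithm maintains π and a number v such that

$$c_g(\pi,K)\le\tau\ \Longrightarrow\ \operatorname{vol}K\le v\tag{8}$$

for all g ∈ 𝒱 and all convex bodies K ⊂ P. Initially v = vol S and π is arbitrary.

The true field satisfies c_g(π, G_g) ≤ 0, so (8) forces v ≥ ε^N vol S. It therefore suffices to show that two generations without a zero allow us to replace v by rv.

*First generation.* Query a δ-net for the law of p under π, and choose a field g₀ consistent with all answers. Call a convex body K ⊂ P *mild* if

$$\pi\{\omega:\ \max_K\ell^{g_0}_\omega>(1-\theta/2)\tau\}\le2\beta.$$

The convex hull of at most m mild bodies has c_{g₀} ≤ (1 − θ/2)τ + 2mβ ≤ τ. By (8), its volume is at most v.

Start with U = ∅, and add a mild body K to U whenever vol(K \ U) > v/m. The process stops after fewer than m additions. Then vol U ≤ v, and vol(K \ U) ≤ v/m for every mild K.

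*Second generation.* Query a δ-net for the uniform measure on U, or on S if U is empty. Let 𝒱′ and P′ be the new values of 𝒱 and P, and choose g₁ ∈ 𝒱′. Let σ be the law of the probe (p, P′), where p has this uniform law.

Under each of π and σ, two fields of 𝒱′ differ with probability at most δ. Moreover σ{g₁(p) = 0} ≤ δ.

Among the simplices with vertices in the union of the targets of 𝒱′, choose one with at least half the supremum of their volumes. Let o be its centroid. The barycentric coordinates of any point of that union, hence of P′, are at most 2 in absolute value. So every affine function ℓ that is non-positive at the vertices satisfies

$$\ell(o)\le0,\qquad\max_{P'}|\ell|\le2(N+1)\,|\ell(o)|.\tag{9}$$

Each vertex lies in the target of a field of 𝒱′. Thus, under each of π and σ, ℓ_ω^{g₁} satisfies (9) outside a set of probes of measure at most (N + 1)δ.

*Excluding one body.* Let ℳ be the set of probability measures bounded by (π + σ)/β. We claim that for every convex body K ⊂ P′ with vol K ≥ rv, some π′ ∈ ℳ satisfies

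$$c_{g_1}(\pi',K)\ge(1+\theta/2)\tau.\tag{10}$$

Put K⁻ = (1 − θ)K + θo. Then vol K⁻ ≥ vol(K)/2 ≥ (1/m + 2β)v. There are two cases.

- *K⁻ is not mild.* Among the probes that witness this, discard those where g₀ ≠ g₁ or (9) fails. A set of π-measure at least β remains. On it,
$$(1-\theta)\max_K\ell^{g_1}_\omega\ge\max_{K^-}\ell^{g_1}_\omega>(1-\theta/2)\tau.$$
Conditioning π on this set gives (10).

- *K⁻ is mild.* Then vol(K⁻ ∩ U) ≥ 2βv, so σ{p ∈ K⁻} ≥ 2β. Discard the probes where g₁(p) = 0 or (9) fails. A set of σ-measure at least β remains. For such a probe, write p = (1 − θ)x + θo with x ∈ K. The function ℓ = ℓ_ω^{g₁} vanishes at p, and max_{P′}|ℓ| = 1. By (9),
$$\ell(x)\ge\theta|\ell(o)|\ge\frac{\theta}{2(N+1)}=2\tau.$$
Conditioning σ on this set gives (10).

*Excluding all bodies at once.* Take finitely many bodies K_i ⊂ P′ of volume at least rv, and convex weights α_i. By the Brunn–Minkowski inequality, Σα_iK_i also has volume at least rv. Furthermore,

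$$c_{g_1}\Big(\pi',\sum_i\alpha_iK_i\Big)=\sum_i\alpha_i\,c_{g_1}(\pi',K_i).$$

The densities of the members of ℳ form a convex and weakly compact subset of L²(π + σ). On this set, c_{g₁}(·, K) is linear and weakly continuous.

By the claim and the minimax theorem [18], a single π′ ∈ ℳ satisfies (10) for all the K_i. By compactness, a single π′ ∈ ℳ satisfies it for every convex body K ⊂ P′ of volume at least rv.

Finally, any g ∈ 𝒱′ differs from g₁ with π′-probability at most 2δ/β. Hence

$$|c_g(\pi',K)-c_{g_1}(\pi',K)|\le4\delta/\beta<\theta\tau/2.$$

So c_g(π′, K) > τ for all these K, and (8) holds for π′ and rv. ∎

**Corollary 1.** *Consider a class of C¹ functions on S such that the sets {∇f ≠ ∇f′} have VC-dimension at most V. Assume that, for a known κ ≥ 1, each f has a minimizer x\* such that for all p ≠ x\*,*

$$\langle\nabla f(p),p-x^*\rangle\ge\frac1\kappa\,\|\nabla f(p)\|\,\|p-x^*\|>0.$$

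*Put r = CN⁶(V + N) log(λ)/λ, and assume r < 1 and ε ≤ diam S. With λ gradients per generation, some deterministic algorithm evaluates a point within distance ε of x\* in at most*

$$2+\frac{2N\log(\kappa\operatorname{diam}(S)/\varepsilon)}{\log(1/r)}$$

*generations.*

**Proof.** Let g = 0 on the ball of radius ε around x*, and g = ∇f elsewhere. Let G_g be the part of S within distance ε/κ of x*.

The angle condition makes g a cut field. A homothety centered at x* shows that vol G_g ≥ (ε/(κ diam S))^N vol S. Balls have VC-dimension N + 1, so the class of these fields has VC-dimension O(V + N).

Until a point within distance ε of x* is evaluated, ∇f and g give the same answers. Theorem 2 therefore applies. ∎

The sublevel sets of these functions need not be convex. The constant κ affects neither the number of processors required nor the asymptotic rate.

## 6 Conclusion

We have proved three results. First, on quasi-convex classes of finite VC-dimension without plateaus, ranks alone give a convergence ratio of order log(λ)/N, with λ polynomial in N and V. Second, for the worst such classes, this is asymptotically within a factor 2 of the best possible, even against algorithms that see values and gradients. Third, the same order is achievable for cut fields of finite VC-dimension, which include gradients of non-convex functions under an angle condition.

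In both algorithms, every other generation re-examines what has already been learned. One more batch of queries is enough to locate almost all of what the model may have missed. This permits a contraction of the form proposed in [1] without premature convergence.

Several points remain open. We have not determined the best constant, which lies between 1/2 and 1, and the powers of N are not optimized. The proofs give nothing when V exceeds λ, so they do not cover the class of all quasi-convex functions. The algorithms search over the hypothesis class, and we do not claim that their internal computations are efficient.
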